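\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ent}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title[Fluctuations of circulant matrices by replacement]{Fluctuation of eigenvalues of random circulant matrices: a short proof by replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the central limit theorem of Adhikari and Saha for the trace of a fixed real polynomial, without linear term, of a random circulant matrix. The inputs are independent and standardized, with uniformly bounded moments of order four times the degree. The proof compares them with Gaussian inputs, for which the trace is a sum of independent terms. The same comparison gives convergence in total variation when the inputs are uniformly Lipschitz $C^1$ functions of Gaussian variables.
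\end{abstract}

\maketitle

\section{Introduction and main results}

A linear statistic of the eigenvalues $\lambda_0,\ldots,\lambda_{n-1}$ of a matrix is a sum $\sum_s P(\lambda_s)$, where $P$ is a test function. Gaussian fluctuations of such sums are known for many random matrices. See Jonsson \cite{jonsson} for sample covariance matrices, Lytova and Pastur \cite{lytova} for Wigner matrices, and Chatterjee \cite{chatterjee2009} for Gaussian Toeplitz matrices.

For circulant matrices, Adhikari and Saha treated Gaussian entries in \cite{as2017}, and general independent entries in \cite{as2018} by the method of moments. That method has since been applied to circulant matrices with Brownian entries \cite{bms}, to symmetric circulant matrices \cite{ms}, to general symmetric patterns \cite{kms}, and to entries with exploding moments \cite{jana}. It requires one to determine, for a product of arbitrarily many traces, exactly which coincidences among the indices contribute in the limit. In this article we prove the two theorems of \cite{as2018} without that analysis.

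Given real random variables $\{X_i\}_{i\ge0}$, the circulant matrix with input sequence $\{X_i/\sqrt n\}$ is
\[
C_n=\frac1{\sqrt n}\bigl(X_{(j-i)\bmod n}\bigr)_{0\le i,j\le n-1}.
\]
Throughout, we fix a real polynomial $P(z)=\sum_{k=2}^d a_kz^k$ of degree $d\ge2$ and put
\[
\sigma^2=\sum_{k=2}^d k!\,a_k^2 .
\]

\begin{theorem}\label{thm:clt}
Let $\{X_i\}_{i\ge0}$ be independent, with
\[
\E X_i=0,\qquad \E X_i^2=1,\qquad \sup_{i\ge0}\E|X_i|^{4d}<\infty .
\]
Then, as $n\to\infty$,
\[
\frac{\Tr P(C_n)-\E\Tr P(C_n)}{\sqrt n}\stackrel{d}{\longrightarrow}N(0,\sigma^2).
\]
\end{theorem}

This contains \cite[Theorem 1]{as2018}, where moments of every order are assumed bounded. The variance is written there as $\sum_k a_k^2\,k!\sum_s f_k(s)$. By \cite[Result 6]{as2018}, the inner sum is the limit of $n^{1-k}$ times the number of solutions of $i_1+\cdots+i_k\equiv0\pmod n$, so it equals $1$. (The factor $1/(k-1)!$ in $f_k$, which appears in that result and is used in the proof, is omitted in the statement of the theorem.)

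The second theorem concerns the total variation distance $d_{TV}$, and it needs some regularity of the inputs. From now on $Z$ is a standard normal variable.

\begin{definition}
For $c>0$, we write $X\in\mathcal L(c)$ if $X$ has the law of $u(Z)$ for some $u\in C^1(\R)$ with $|u'|\le c$.
\end{definition}

\begin{theorem}\label{thm:tv}
Let $\{X_i\}_{i\ge0}$ be independent, with $\E X_i=0$, $\E X_i^2=1$ and $X_i\in\mathcal L(c)$ for a fixed $c$. Then, as $n\to\infty$,
\[
d_{TV}\left(\frac{\Tr P(C_n)-\E\Tr P(C_n)}{\sqrt{\Var(\Tr P(C_n))}},\,Z\right)\longrightarrow0 .
\]
\end{theorem}

\begin{remark}
Theorem \ref{thm:tv} is \cite[Theorem 4]{as2018} without the assumptions of symmetry and of a bound on $u''$. Unit variance is not listed in that statement, but its proof uses it, through the variance formula of the first theorem. Some normalization is necessary. Indeed, if $X_i=2^{-i}Z_i$ with independent standard normal $Z_i$, then $\Tr C_n^2\to Z_0^2$ in $L^2$. Any common positive variance can be absorbed into $P$.
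\end{remark}

The proof of Theorem \ref{thm:clt} runs as follows. For Gaussian inputs the eigenvalues are independent up to complex conjugation, and the theorem is the classical central limit theorem. To pass to other inputs we exchange them one at a time. Because circulant matrices commute, each derivative of the trace is a multiple of a \emph{single entry} of a polynomial in $C_n$. So all we need is an upper bound for one entry, Lemma \ref{lem:entry}, which follows from a short count with no case distinctions. For Theorem \ref{thm:tv} we apply the same exchange to the two coefficients in an integration by parts formula. This takes the place of the second order Poincar\'e inequality, the Hessian bound and the spectral norm estimate used in \cite{as2018}.

The general methods are well known. The exchange argument is Lindeberg's \cite{lindeberg}, extended to nonlinear functions in \cite{rotar,chatterjee2006,moo}. The independence of the eigenvalues of Gaussian circulant matrices is recorded by Meckes \cite[Section 3]{meckes}, and Adamczak \cite{adamczak} has related central limit theorems for Gaussian convolution operators on finite groups. Treating Gaussian entries first and then invoking an invariance principle is the approach of Nourdin and Peccati \cite{np} to matrices with i.i.d.\ entries. Bounding $d_{TV}$ through the concentration of the coefficient in an integration by parts formula is an idea used in \cite{stein,chatterjee2009}; for general invariance principles in total variation see \cite{npoly,bc}. Our contribution is the reduction of both theorems to Lemma \ref{lem:entry}, together with its proof. No result of these papers is assumed.

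Section \ref{sec:clt} contains the complete proof of Theorem \ref{thm:clt}, and Section \ref{sec:tv} that of Theorem~\ref{thm:tv}.

\section{Proof of Theorem \ref{thm:clt}}\label{sec:clt}

Indices of vectors and matrices lie in $\Z_n$, and $\|\cdot\|_m$ is the $L^m$ norm of a random variable. Implied constants never depend on $n$ or on indices in $\Z_n$. Let $S$ be the cyclic shift, $S_{ij}=\mathbf 1_{\{j=i+1\}}$, and let $\omega=e^{2\pi\mathrm i/n}$. For $x\in\R^n$ the matrix $C(x)=n^{-1/2}\sum_jx_jS^j$ has eigenvalues $\lambda_s=n^{-1/2}\sum_jx_j\omega^{js}$, and $C_n=C(X)$ with $X=(X_0,\ldots,X_{n-1})$. For a real polynomial $R$, the $(l,0)$ entry of $R(C(x))$ is
\begin{equation}\label{eq:entry}
\ent Rl(x)=\frac1n\Tr\bigl[S^lR(C(x))\bigr]=\frac1n\sum_s\omega^{ls}R(\lambda_s).
\end{equation}
Our statistic is $W(x)=n^{-1/2}\Tr P(C(x))=\sqrt n\,\ent P0(x)$. With $\partial_j=\partial/\partial x_j$, differentiation of \eqref{eq:entry} gives
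\begin{equation}\label{eq:der}
\partial_j\ent Rl=n^{-1/2}\ent{R'}{l+j},\qquad \partial_jW=\ent{P'}j .
\end{equation}

\begin{lemma}\label{lem:entry}
Fix an even integer $m\ge2$ and a real polynomial $R$ of degree at most $d$. If $Y\in\R^n$ has independent centered coordinates with $\E|Y_i|^{md}=O(1)$, then
\[
\bigl\|\ent Rl(Y)-R(0)\mathbf 1_{\{l=0\}}\bigr\|_m=O(n^{-1/2}).
\]
\end{lemma}

To allow for the term $R(0)$, put $\delta_j=n^{-1/4}$ for the at most $d^2$ indices $j$ such that one of $j,2j,\ldots,dj$ vanishes in $\Z_n$. Put $\delta_j=n^{-1/2}$ for all other $j$. Then $\sum_j\delta_j^3=O(n^{-1/2})$. If $R(0)=0$ and $\deg R<d$, the lemma and \eqref{eq:der} give
\begin{equation}\label{eq:delta}
\|\partial_j^r\ent Rj(Y)\|_m=n^{-r/2}\|\ent{R^{(r)}}{(r+1)j}(Y)\|_m=O(\delta_j^{r+1}),\qquad r\ge0 .
\end{equation}
Indeed, the constant term of $R^{(r)}$ contributes only if $1\le r<d$ and $(r+1)j=0$, and then $n^{-r/2}\le n^{-(r+1)/4}=\delta_j^{r+1}$. We first deduce the theorem and then prove the lemma.

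\begin{proof}[Proof of Theorem \ref{thm:clt}]
\emph{Gaussian inputs.} Let $G$ be a standard Gaussian vector in $\R^n$, independent of $X$, and take $x=G$. For $0<s,s'<n/2$ we have $\E\lambda_s\lambda_{s'}=0$ and $\E\lambda_s\overline{\lambda_{s'}}=\mathbf 1_{\{s=s'\}}$. So these eigenvalues are independent copies of a standard complex Gaussian $\zeta$, for which $\E\zeta^k\bar\zeta^{k'}=k!\,\mathbf 1_{\{k=k'\}}$. Also $\lambda_{-s}=\overline{\lambda_s}$, and the one or two eigenvalues with $2s=0$ are real standard normal. Hence
\[
W(G)=\frac1{\sqrt n}\sum_{0<s<n/2}2\re P(\lambda_s)+O(n^{-1/2})\quad\text{in }L^1 .
\]
The summands are i.i.d.\ with mean $0$ and variance $2\E|P(\zeta)|^2=2\sigma^2$. Therefore $\E W(G)\to0$ and $W(G)\to N(0,\sigma^2)$ in distribution.

\emph{Replacement.} Let $\phi\in C^3(\R)$ have bounded derivatives of orders $1$, $2$ and $3$. We claim that
\begin{equation}\label{eq:swap}
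\E\phi(W(X))-\E\phi(W(G))=O(n^{-1/2}).
\end{equation}
This will finish the proof: $\phi(y)=y$ gives $\E W(X)\to0$, and $\phi(y)=\cos\theta y$, $\sin\theta y$ give convergence of the characteristic functions.

We use Taylor's formula in the following form. Suppose $F_0$ is integrable and $F=F_0+A+B+\mathcal E$, where $A,B,\mathcal E$ have $L^3$ norms $O(\delta),O(\delta^2),O(\delta^3)$ respectively, with $\delta\le1$. Then $\E|F-F_0|^3$ and $\E|(F-F_0)^2-A^2|$ are $O(\delta^3)$, so
\begin{equation}\label{eq:taylor}
\E\phi(F)=\E\bigl[\phi(F_0)+\phi'(F_0)(A+B)+\tfrac12\phi''(F_0)A^2\bigr]+O(\delta^3).
\end{equation}

Fix $j$, let $Y=(G_0,\ldots,G_{j-1},0,X_{j+1},\ldots,X_{n-1})$, and let $\xi$ be either $X_j$ or $G_j$. With $e_j$ the $j$th unit vector,
\[
W(Y+\xi e_j)=\sum_{r=0}^d\xi^rF_r,\qquad F_r=\frac1{r!}\,\partial_j^rW(Y).
\]
The variable $\xi$ is independent of $Y$. By \eqref{eq:der} and \eqref{eq:delta}, with $R=P'$ and $m=4$, we have $\|\xi^rF_r\|_3=O(\delta_j^r)$ for $r\ge1$. Apply \eqref{eq:taylor} with $A=\xi F_1$ and $B=\xi^2F_2$. Since $\E\xi=0$ and $\E\xi^2=1$,
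\[
\E\phi(W(Y+\xi e_j))=\E\bigl[\phi(F_0)+\phi'(F_0)F_2+\tfrac12\phi''(F_0)F_1^2\bigr]+O(\delta_j^3).
\]
The main term is the same for both choices of $\xi$. Thus replacing $X_j$ by $G_j$ costs $O(\delta_j^3)$, and summing over $j=0,\ldots,n-1$ proves \eqref{eq:swap}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:entry}]
Since $\ent1l=\mathbf 1_{\{l=0\}}$, it suffices to treat $R(z)=z^k$ with $1\le k\le d$. Then
\[
\ent Rl(Y)=n^{-k/2}\sum_{i_1+\cdots+i_k=-l}Y_{i_1}\cdots Y_{i_k}.
\]
Its $m$th moment is $n^{-mk/2}$ times a sum of uniformly bounded expectations, one for each $m\times k$ array over $\Z_n$ whose rows all sum to $-l$. An expectation vanishes if some value occurs only once in the array. So fix one of the boundedly many partitions of the $mk$ cells into classes of size at least two. It is enough to show that $O(n^{m(k-1)/2})$ of the arrays are constant on each class.

Go through the rows in order, and whenever a row meets no marked class, mark one class that meets it. At the end every row meets a marked class. The unmarked classes therefore occupy at most $m(k-1)$ cells, so there are at most $m(k-1)/2$ of them. Choose their values freely. Then choose the values of the marked classes, in the reverse order of marking. The row at which a class was marked meets no class marked earlier, so its sum prescribes $by$ modulo $n$, where $y$ is the value sought and $1\le b\le k$ is the number of cells of the class in that row. This leaves at most $k$ choices of $y$. In all there are at most $k^mn^{m(k-1)/2}$ arrays.
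\end{proof}

\section{Proof of Theorem \ref{thm:tv}}\label{sec:tv}

We may assume that $X_i=u_i(Z_i)$ with $|u_i'|\le c$, where the $Z_i$ are independent standard normal variables, independent of $G$. Since $\E u_i(Z)=0$, we have $|u_i(y)|\le c\,\E|y-Z|\le c(|y|+1)$. So the moments of each order of the $X_i$ are uniformly bounded, and Lemma \ref{lem:entry} is available for every even $m$. We need two classical facts from Stein's method (see \cite{stein,chatterjee2009}), whose proofs we recall.

\begin{result}\label{res:stein}
(a) There is a function $\tau_i$ of $Z_i$, with $|\tau_i|\le3c^2$ and $\E\tau_i=1$, such that $\E[X_i\psi(X_i)]=\E[\tau_i\psi'(X_i)]$ for every $\psi\in C^1(\R)$ with $\psi'$ of polynomial growth.

(b) If $V$ is integrable, then $d_{TV}(V,Z)\le\sup_f|\E[Vf(V)-f'(V)]|$, where $f$ ranges over the $C^1$ functions with $|f|\le2$ and $|f'|\le2$.
\end{result}

\begin{proof}
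For continuous $u$ with $\E u(Z)=0$, the function
\[
h(z)=e^{z^2/2}\int_z^\infty u(y)e^{-y^2/2}\,dy=-e^{z^2/2}\int_{-\infty}^zu(y)e^{-y^2/2}\,dy
\]
solves $zh(z)-h'(z)=u(z)$. We bound it by using the first form for $z\ge0$, the second for $z<0$, and the inequality $e^{z^2/2}\int_{|z|}^\infty e^{-y^2/2}dy\le\min(2,1/|z|)$.

For $u=u_i$ this gives $|h|\le3c$. Gaussian integration by parts yields the identity in (a) with $\tau_i=h(Z_i)u_i'(Z_i)$, and $\psi(y)=y$ shows that $\E\tau_i=1$. For $u=g-\E g(Z)$, with $g:\R\to[0,1]$ continuous, it gives $|h|\le2$ and $|h'|\le2$. This proves (b), because $d_{TV}(V,Z)$ is the supremum of $|\E g(V)-\E g(Z)|$ over such $g$.
\end{proof}

Let $Q(z)=P(z)/z$, $q_l=\ent Ql$ and $p_l=\ent{P'}l$. From $P(C)=CQ(C)$ we get $W=\sum_lx_lq_l$, and \eqref{eq:der} says that $\partial_lW=p_l$. For $x,t\in\R^n$ define
\[
T(x,t)=\sum_lt_l\,q_lp_l,\qquad
D(x,t)=\sum_lt_l\,\partial_lq_l=\frac1{\sqrt n}\sum_lt_l\ent{Q'}{2l}.
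\]
Let $f\in C^1(\R)$ have bounded derivative. Apply Result \ref{res:stein}(a) to each term $X_lq_lf(W)$, conditionally on the other inputs. Summing over $l$ gives
\begin{equation}\label{eq:ibp}
\E[Wf(W)]=\E[Tf'(W)+Df(W)],
\end{equation}
where $W$ is evaluated at $X$, and $T,D$ at $(X,\tau)$ with $\tau=(\tau_0,\ldots,\tau_{n-1})$.

\begin{lemma}\label{lem:TD}
Under the assumptions of Theorem \ref{thm:tv}, $T(X,\tau)\to\sigma^2$ and $D(X,\tau)\to0$ in $L^2$.
\end{lemma}

Again we deduce the theorem before proving the lemma.

\begin{proof}[Proof of Theorem \ref{thm:tv}]
Scale $P$ so that $\sigma=1$. By Result \ref{res:stein}(b), \eqref{eq:ibp} and Lemma \ref{lem:TD},
\[
d_{TV}(W,Z)\le2\E|T-1|+2\E|D|\longrightarrow0 .
\]
The choices $f=1$ and $f(y)=y$ in \eqref{eq:ibp} give $\E W=\E D$ and $|\E W^2-\E T|\le\|D\|_2\|W\|_2$. Hence $\mu_n=\E W\to0$ and $v_n=\Var W\to1$. As $d_{TV}$ is invariant under affine bijections,
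\[
d_{TV}\Bigl(\frac{W-\mu_n}{\sqrt{v_n}},Z\Bigr)\le d_{TV}(W,Z)+d_{TV}(Z,\mu_n+\sqrt{v_n}\,Z)\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:TD}]
\emph{Gaussian inputs.} Take $x=G$ and $t=\mathbf 1=(1,\ldots,1)$. Inserting \eqref{eq:entry} and summing over $l$, we find
\[
T(G,\mathbf 1)=\frac1n\sum_s\overline{Q(\lambda_s)}P'(\lambda_s),\qquad
D(G,\mathbf 1)=\frac1{\sqrt n}\sum_{s:\,2s=0}Q'(\lambda_s).
\]
So $D(G,\mathbf 1)\to0$ in $L^1$. Pairing $s$ with $-s$ and using the law of large numbers, we see that $T(G,\mathbf 1)$ converges in $L^1$ to
\[
\E\,\overline{Q(\zeta)}P'(\zeta)=\sum_kka_k^2\,(k-1)!=\sigma^2 .
\]

\emph{Derivatives.} Let $F$ be $T$ or $D$. Let $Y$ be as in Lemma \ref{lem:entry} with $m=6$, and let $t$ be any random vector with uniformly bounded coordinates. We claim that at $(Y,t)$, for $r\ge0$,
\begin{equation}\label{eq:TDder}
\|\partial_j^rF\|_3=O(n^{-r/2}),\qquad \|\partial_j^r\partial_{t_j}F\|_3=O(\delta_j^{r+2}).
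\end{equation}
Since $\partial_{t_j}T=q_jp_j$ and $\partial_{t_j}D=\partial_jq_j$, the second bound follows from \eqref{eq:delta}, the product rule and H\"older's inequality. For the first, put $\rho_0=1$ and $\rho_l=n^{-1/2}$ for $l\ne0$. Lemma \ref{lem:entry} gives $\|\ent Rl(Y)\|_6=O(\rho_l)$, so by \eqref{eq:der},
\begin{align*}
\|\partial_j^rT\|_3&=O\Bigl(n^{-r/2}\sum_{a+b=r}\sum_l\rho_{l+aj}\,\rho_{l+bj}\Bigr),\\
\|\partial_j^rD\|_3&=O\Bigl(n^{-(r+1)/2}\sum_l\rho_{2l+rj}\Bigr).
\end{align*}
The first sum over $l$ is at most $\sum_l\rho_l^2\le2$, and the second is at most $2+\sqrt n$. This proves \eqref{eq:TDder}.

\emph{Replacement.} We exchange the pairs $(X_j,\tau_j)$ for $(G_j,1)$ one at a time. Fix $j$, take $Y$ as in the proof of Theorem \ref{thm:clt}, and let $t=(1,\ldots,1,0,\tau_{j+1},\ldots,\tau_{n-1})$. Let $(\xi,\eta)$ be either of the two pairs. It is independent of $(Y,t)$, and $\E\xi=0$, $\E\xi^2=\E\eta=1$. Since $F$ is linear in $t$,
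\[
F(Y+\xi e_j,\,t+\eta e_j)=\sum_{r=0}^{2d}\xi^r(F_r+\eta H_r),
\]
where $F_r=\partial_j^rF(Y,t)/r!$ and $H_r=\partial_j^r\partial_{t_j}F(Y,t)/r!$. By \eqref{eq:TDder} we may apply \eqref{eq:taylor} with $\delta=\delta_j$, $A=\xi F_1$ and $B=\xi^2F_2+\eta H_0$. For both pairs the main term is
\[
\E\bigl[\phi(F_0)+\phi'(F_0)(F_2+H_0)+\tfrac12\phi''(F_0)F_1^2\bigr].
\]
Summing over $j$ gives $\E\phi(F(X,\tau))-\E\phi(F(G,\mathbf 1))\to0$ for every $\phi$ as in \eqref{eq:swap}.

Let $\gamma\in\{\sigma^2,0\}$ be the $L^1$ limit of $F(G,\mathbf 1)$. For $\varepsilon>0$ take $\phi(y)=\sqrt{\varepsilon^2+(y-\gamma)^2}$, which lies between $|y-\gamma|$ and $|y-\gamma|+\varepsilon$. We obtain $\limsup_n\E|F(X,\tau)-\gamma|\le\varepsilon$, so $F(X,\tau)\to\gamma$ in $L^1$. By \eqref{eq:TDder} with $r=0$, the variables $F(X,\tau)$ are bounded in $L^3$. The convergence therefore holds in $L^2$.
\end{proof}

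\begin{thebibliography}{99}

\bibitem{adamczak}
R.~Adamczak, \emph{Random non-Abelian G-circulant matrices. Spectrum of random convolution operators on large finite groups}, arXiv:1712.04772.

\bibitem{as2017}
K.~Adhikari and K.~Saha, \emph{Fluctuations of eigenvalues of patterned random matrices}, J. Math. Phys. \textbf{58} (2017), no.~6.

\bibitem{as2018}
K.~Adhikari and K.~Saha, \emph{Universality in the fluctuation of eigenvalues of random circulant matrices}, Statist. Probab. Lett. \textbf{138} (2018), 1--8. Statements are quoted from arXiv:1708.02726.

\bibitem{bc}
V.~Bally and L.~Caramellino, \emph{Total variation distance between stochastic polynomials and invariance principles}, arXiv:1705.05194.

\bibitem{bms}
A.~Bose, S.~N. Maurya and K.~Saha, \emph{Process convergence of fluctuations of linear eigenvalue statistics of random circulant matrices}, Random Matrices Theory Appl. \textbf{10} (2021), no.~4.

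\bibitem{chatterjee2006}
S.~Chatterjee, \emph{A generalization of the Lindeberg principle}, Ann. Probab. \textbf{34} (2006), 2061--2076.

\bibitem{chatterjee2009}
S.~Chatterjee, \emph{Fluctuations of eigenvalues and second order Poincar\'e inequalities}, Probab. Theory Related Fields \textbf{143} (2009), 1--40.

\bibitem{jana}
I.~Jana and S.~Rani, \emph{Spectrum of random matrices with exploding moments}, arXiv:2604.26499.

\bibitem{jonsson}
D.~Jonsson, \emph{Some limit theorems for the eigenvalues of a sample covariance matrix}, J. Multivariate Anal. \textbf{12} (1982), 1--38.

\bibitem{kms}
Kiran Kumar A.~S., S.~N. Maurya and K.~Saha, \emph{CLT for generalized patterned random matrices: a unified approach}, arXiv:2402.03745.

\bibitem{lindeberg}
J.~W. Lindeberg, \emph{Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung}, Math. Z. \textbf{15} (1922), 211--225.

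\bibitem{lytova}
A.~Lytova and L.~Pastur, \emph{Central limit theorem for linear eigenvalue statistics of random matrices with independent entries}, Ann. Probab. \textbf{37} (2009), 1778--1840.

\bibitem{ms}
S.~N. Maurya and K.~Saha, \emph{Fluctuation of eigenvalues of symmetric circulant matrices with independent entries}, arXiv:2004.11294.

\bibitem{meckes}
M.~W. Meckes, \emph{Some results on random circulant matrices}, High Dimensional Probability V: The Luminy Volume, IMS Collections, vol.~5, 2009, 213--223.

\bibitem{moo}
E.~Mossel, R.~O'Donnell and K.~Oleszkiewicz, \emph{Noise stability of functions with low influences: invariance and optimality}, Ann. of Math. (2) \textbf{171} (2010), 295--341.

\bibitem{np}
I.~Nourdin and G.~Peccati, \emph{Universal Gaussian fluctuations of non-Hermitian matrix ensembles}, arXiv:0908.0391.

\bibitem{npoly}
I.~Nourdin and G.~Poly, \emph{An invariance principle under the total variation distance}, arXiv:1310.4266.

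\bibitem{rotar}
V.~I. Rotar', \emph{Limit theorems for polylinear forms}, J. Multivariate Anal. \textbf{9} (1979), 511--530.

\bibitem{stein}
C.~Stein, \emph{Approximate computation of expectations}, IMS Lecture Notes--Monograph Series, vol.~7, 1986.

\end{thebibliography}

\end{document}
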